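# When is a second LLM worth asking? Averaging and Routing Biased Oracles with Few Trusted Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each large language model (LLM) that prepares data for an optimization task gives a biased gradient oracle. Gupta and Li (2026) show that a few trusted gradients suffice if one oracle in the pool is accurate everywhere. A pool can also be accurate collectively: some unknown *average* of the oracles may be accurate, or every point may have its own accurate oracle, as *routing* presumes. *How many trusted gradients does each kind of collective accuracy save?*

We answer this question for ill-conditioned strongly convex problems with $\ell$ oracles of bias at most $B$ and $T$ trusted gradients. With no further assumption, the minimax distance to the optimum has order $B/(\mu\sqrt T)$. An exact average lowers it to $B\sqrt{\log \ell}/(\mu T)$, and for polynomially large pools this rate is optimal up to powers of $\log T$. Routing gains at most a constant factor, even if at every point one of only $O(\log^3T)$ oracles is exact. Both lower bounds rest on a new family of hard convex functions whose gradients take only polylogarithmically many values at any point.

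## 1 Introduction

Gupta and Li (2026) model LLM data pipelines as stochastic gradient oracles and train with one oracle at a time. When the biases are unknown, they test progress with an expensive trusted gradient and discard the oracles that fail. Up to logarithms, the number of tests does not grow with the condition number $\kappa$, whereas optimizing with trusted gradients alone takes about $\sqrt\kappa$ of them. The guarantee stops at the bias floor of the best single oracle.

Their experiment suggests looking past that floor. In their Table 1, Claude Haiku has measured bias $2.01$, and Claude Sonnet has bias $2.37$ at a higher price, so their policy never selects Sonnet. Yet the least biased pipeline in the table, at $1.86$, is the average of the two. Their Section 2.2 also shows that the bias of a completion pipeline varies with the query point, so different models can be best in different places.

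There are thus two reasons to keep a model that is poor on its own: its errors may cancel those of other models, or it may be right where they are wrong. In either case the user must spend trusted gradients to find out. Table 1 shows that the two reasons have very different worst-case value.

| Promise about the pool | Error after $T$ trusted gradients | Trusted gradients to reach $B_*/\mu$ |
|---|---|---|
| None | $\Theta\big(B/(\mu\sqrt T)\big)$ | $\Theta\big((B/B_*)^2\big)$ |
| At each point some oracle has bias $\le B_*$ | $\Theta\big(B/(\mu\sqrt T)\big)$ | $\Theta\big((B/B_*)^2\big)$ |
| Some fixed average has bias $\le B_*$ | $\widetilde\Theta\big(B_*/(\mu\sqrt T)+B\sqrt{\log\ell}/(\mu T)\big)$ | $\widetilde\Theta\big(\sqrt{\log \ell}\;B/B_*\big)$ |

*Table 1: Minimax rates for $T\ge\log\ell$, in the parameter ranges of Theorems 4 and 5.*

**Framework for collectively accurate oracles.** We minimize an $L$-smooth, $\mu$-strongly convex $f:\mathbb R^d\to\mathbb R$, with $\kappa=L/\mu$. Oracle $\lambda\in\{1,\dots,\ell\}$, where $\ell\ge2$, returns $\mathcal G_\lambda(x,\xi)$ with mean $g_\lambda(x)$. As in Gupta and Li (2026), for all $x$ and $\lambda$,
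$$\|g_\lambda(x)-\nabla f(x)\|\le B,\qquad \mathbb E\|\mathcal G_\lambda(x,\xi)-g_\lambda(x)\|^2\le\mathcal L_\lambda[f(x)-f^*]+\sigma_{\lambda,*}^2. \tag{1}$$
A trusted module returns $\nabla f(x)$. The minimizer satisfies $\|x^*\|\le R_0$ for a given $R_0\ge B/\mu$. For $0\le B_*\le B$ we study two promises.

- **(Avg)** Some probability vector $w^*$ satisfies $\|\sum_\lambda w^*_\lambda g_\lambda(x)-\nabla f(x)\|\le B_*$ for all $x$.
- **(Route)** For every $x$, some $\lambda$ satisfies $\|g_\lambda(x)-\nabla f(x)\|\le B_*$.

We allow randomized algorithms that call the pool freely and use at most $T$ trusted gradients in expectation. Let $\mathrm{Err}_{\rm avg}(T)$ and $\mathrm{Err}_{\rm route}(T)$ be the smallest values of $(\mathbb E\|\widehat x-x^*\|^2)^{1/2}$ that such algorithms can guarantee, over all dimensions and all instances with the respective promise.

### 1.1 Contributions

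- **Hard objectives with few possible answers.** We construct $2^n$ functions with condition number $O(n^2\log n)$ that take $\Omega(n)$ gradients to minimize, although their gradients take only $O(\log^3 n)$ values at any point (Theorem 2). This is the main technical result.

- **Routing does not save trusted gradients.** With $O(\log^3 T)$ oracles and $B_*=0$, the minimax error is already the same, up to a constant, as with no promise (Theorem 4). So the $\sqrt\kappa$ saving of certification is lost, up to logarithms, once the accurate oracle may depend on the point.

- **Averaging saves a square root.** A polynomial-time method attains the rate in the last row of Table 1 without knowing $w^*$ or $B_*$ (Theorem 1). No method improves on it by more than a power of $\log T$, even if the objective is exactly the uniform average of a subset of known functions (Theorem 5).

### 1.2 Related work

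**Correcting cheap gradients.** Our estimator applies a rare, importance-weighted correction, as in Robins et al. (1994), prediction-powered inference (Angelopoulos et al., 2023), and multilevel gradient methods (Hu et al., 2021; Paing and Jacot, 2026). The multilevel methods use a hierarchy of known accuracies. Kuruzov et al. (2026) study bias-cancelling weights for randomly perturbed objectives in federated learning. Dorn (2026) builds gradient predictors from mixtures of known losses, with coefficients determined by queries.

**Aggregating predictors.** Competing with the best convex combination is classical in regression (Kivinen and Warmuth, 1997; Tsybakov, 2003). In online optimization, Rakhlin and Sridharan (2013) learn the best of several gradient predictors, and Bhaskara et al. (2020) and Flaspohler et al. (2021) compete with their convex combinations. Theorem 1 joins these ideas to the correction above. Bhaskara et al. also prove lower bounds that grow with the number of predictors, but their adversary chooses a new loss in each round. Our lower bounds must hold for one fixed convex function, with predictors that can be inspected everywhere in advance.

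**Oracle lower bounds.** We start from the max-type functions of Nemirovski and Yudin (1983), smooth them locally as in Guzmán and Nemirovski (2015), and use the string-guessing argument of Braun et al. (2017). The classical functions reveal few bits per query *on average*, but one query can have $n$ possible answers. They therefore give no routing bound for pools smaller than $T$. Theorem 2 bounds the number of answers in the worst case, which is what both of our lower bounds need.

### 1.3 Notation and organization

Norms are Euclidean, $\Pi_X$ is the projection onto $X$, and $\log$ is natural. The letters $c,C$ denote positive universal constants, which we do not optimize. A *node* is a binary string of length at most $n$, a *leaf* has length exactly $n$, and $\emptyset$ is the root. We write $u\preceq v$ if $u$ is a prefix of $v$, and $a_j$ for the prefix of $a$ of length $j$.

Section 2 gives the algorithm, Section 3 the hard objectives, and Section 4 the minimax rates. The longer proofs are in the appendices.

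## 2 Averaging: learning the weights from audits

The method takes cheap steps with its current average and occasionally *audits* a step with a trusted gradient. An audit removes the bias in expectation and also supplies a regression example for the weights.

We update the weights with AdaHedge (de Rooij et al., 2014; see also Orabona, 2019). For arbitrary loss vectors $z_t\in\mathbb R^\ell$, it chooses each probability vector $w_t$ from the earlier losses and guarantees, for every probability vector $w$,
$$\sum_t\langle z_t,w_t-w\rangle\le2\Big((4+\log\ell)\sum_t\|z_t\|_\infty^2\Big)^{1/2}. \tag{2}$$
Let $X$ be the ball of radius $R_0$ about the origin. On $X$, every variance in (1) is at most $\sigma^2:=\max_\lambda(2L\mathcal L_\lambda R_0^2+\sigma_{\lambda,*}^2)$.

> **Algorithm 1: Audited averaging**
>
> **Input:** budget $T$, horizon $N\ge T$, batch size $K\ge1$. Set $x_1=0$ and $p=T/N$.
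>
> For $t=1,\dots,N$, with $w_t$ the current AdaHedge weights:
>
> 1. Draw $\lambda_t\sim w_t$ and set $G_t=\mathcal G_{\lambda_t}(x_t,\xi_t)$.
> 2. With probability $p$, independently, perform an audit:
>    - Query $\nabla f(x_t)$. For each $\lambda$, let $e_{t,\lambda}$ be the mean of $K$ fresh calls to oracle $\lambda$ at $x_t$, minus $\nabla f(x_t)$. Write $e_t(w)=\sum_\lambda w_\lambda e_{t,\lambda}$.
>    - Replace $G_t$ by $G_t-e_t(w_t)/p$.
>    - Give AdaHedge the losses $z_{t,\lambda}=\langle e_{t,\lambda},e_t(w_t)\rangle$.
> 3. Set $x_{t+1}=\Pi_X\big(x_t-G_t/(L+\mu t)\big)$.

**Theorem 1 (Audited averaging).** *Let $N\ge\max\{T^2(1+\sigma^2/B^2),\,TLR_0/B\}$ and $K\ge T\ell\sigma^2/B^2$. In expectation, Algorithm 1 uses $T$ trusted gradients and $N+T\ell K$ oracle calls. Under (1),*
$$\mathbb E\|x_{N+1}-x^*\|^2\le\frac{4B^2}{\mu^2T}.$$
*If (Avg) also holds, then*
$$\mathbb E\|x_{N+1}-x^*\|^2\le\frac{2B_*^2}{\mu^2T}+\frac{32(5+\log\ell)B^2}{\mu^2T^2}.$$

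*Proof sketch.* The direction $G_t$ is unbiased. The final squared error is essentially $H/(\mu T)^2$, where $H$ is the sum of the squared residuals at the audits. Without a promise, $H$ is of order $TB^2$. Under (Avg), inequality (2) reduces it to order $TB_*^2+B^2\log\ell$. See Appendix A. ∎

## 3 Hard objectives: few gradients at each point

To defeat routing, a short list must contain the gradients of all the hard functions at once. The next theorem provides such a family.

**Theorem 2 (Hard family).** *Let $m\ge1$, $n=2^m$, $Q=2^{18}m^3$ and $M=2^{15}mn$. There are functions $\Phi_a$, indexed by leaves and with one coordinate per node, that have the following properties.*

1. *Each $\Phi_a$ is $\frac1{32n}$-strongly convex and $M$-smooth, and $\|\nabla\Phi_a-\nabla\Phi_{a'}\|\le12$ everywhere.*
2. *The minimizers satisfy $\|x_a^*\|\le\sqrt{n+1}$. If $a_{n/2}\ne a'_{n/2}$, then $\|x_a^*-x_{a'}^*\|\ge\frac34\sqrt n$.*
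3. *For each $x$ there is a set $S(x)\ni\emptyset$ of at most $Q$ nodes such that $\nabla\Phi_a(x)$ depends on $a$ only through which nodes of $S(x)$ are prefixes of $a$.*
4. *Let $\bar S(x)$ be the set of prefixes of nodes in $S(x)$. For any node $u$ and $i\ge0$, at most $5(i+1)$ nodes of $\bar S(x)$ extend $u$ by exactly $i$ bits.*

**The construction.** Let $Y=\{y\ge0:\ y_\emptyset=1,\ y_v=y_{v0}+y_{v1}\text{ for }|v|<n\}$, and call $y_v$ the *mass* of $v$. Put $\delta=1/(16n)$.

A *piece of scale* $s\in\{0,\dots,m\}$ is a pair of nodes $u\preceq v$ such that $2^s$ divides $|u|$ and $|v|=|u|+2^s$. Its value is
$$P_{u,v}(y)=\big(4+\tfrac sm\big)y_v-y_u-\delta|v|.$$
The piece *applies* to a leaf $a$ if $u\preceq a$ and $v\not\preceq a$. It then rewards mass on the path to $a$ and penalizes mass that has left the path. Define
$$\phi_a(y)=\max\Big\{-1,\ \max_{(u,v)\text{ applies to }a}P_{u,v}(y)\Big\},\qquad
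\Phi_a(x)=\min_{y\in Y}\Big\{\phi_a(y)+\tfrac\delta2\|y\|^2+\tfrac M2\|x-y\|^2\Big\}. \tag{3}$$

*Proof sketch.* The pieces of scale zero force the minimizer to send most of its mass to $a$. On their own, they would reveal the exact level at which $a$ leaves a queried path, which gives $n$ possible answers.

The longer pieces hide this level. Doubling the length of a piece earns a bonus of $y_v/m$. A short piece can therefore be active only if the mass, or the offset $\delta|v|$, changes by a comparable amount on the neighboring interval. The total change along a path is limited, so this happens $O(m)$ times for each scale and each dyadic range of masses. That gives $O(m^3)$ pieces in all. See Appendix B.1. ∎

The next lemma turns the family into a lower bound. It allows the small perturbations needed for averaging.

**Lemma 3 (Reduction).** *Let each $\Psi_a$ be $\frac1{64n}$-strongly convex and $2M$-smooth, with minimizer within $\sqrt n/8$ of $x_a^*$. Let $0<\gamma\le B$ and $\kappa\ge2^{22}mn^2$, and set*
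$$f_a(x)=\gamma\alpha\,\Psi_a(x/\alpha),\qquad\alpha=\gamma/(64n\mu).$$
*Then $f_a$ is $\mu$-strongly convex and $L$-smooth, with minimizer of norm at most $R_0$. Suppose the pool is noiseless and the same for all $a$, and that one of the following holds:*

- *(a) $\Psi_a=\Phi_a$ for all $a$, and $n\ge320T$;*
- *(b) at each point the gradients $\nabla\Psi_a$ take at most $A$ values, and $n\ge8T\log_2A+4$.*

*Then every algorithm with budget $T$ has root-mean-square error at least $\gamma/(400\mu\sqrt n)$ on some $f_a$.*

The proof is in Appendix B.2.

## 4 When is a second LLM worth asking?

### 4.1 Routing

**Theorem 4 (Routing does not help).** *Let $T\ge2$, $\ell\ge C\log^3T$ and $\kappa\ge CT^2\log T$. For every $B_*\in[0,B]$,*
$$\frac{cB}{\mu\sqrt T}\le\mathrm{Err}_{\rm route}(T)\le\frac{2B}{\mu\sqrt T}.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, let $n$ be the least power of two with $n\ge320T$. Take $\Psi_a=\Phi_a$ and $\gamma=B/12$ in Lemma 3.

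At each $x$, list the distinct vectors among the $\nabla f_a(x)$, in order of first appearance as $a$ runs through the leaves lexicographically. By Theorem 2(3), the list has at most $Q\le\ell$ entries. Let $g_\lambda(x)$ be entry $\lambda$, repeating the last entry if necessary.

This pool does not depend on $a$. For every $a$, it satisfies (1) by Theorem 2(1), and at each point one of its oracles is exact. Lemma 3(a) gives the claim. ∎

In these instances the error is a constant fraction of the initial distance. So even with a pool of $O(\log^3\kappa)$ oracles, one of them exact at each point, reducing the distance by a large constant factor takes $\Omega(\sqrt{\kappa/\log\kappa})$ trusted gradients. Accelerated gradient descent does this with $O(\sqrt\kappa)$ trusted gradients and no pool.

### 4.2 Averaging

**Theorem 5 (Minimax rate of averaging).** *Let $T\ge2$, $\ell\ge CT^7$ and $\kappa\ge CT^2\log^9T$. For every $B_*\in[0,B]$,*
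$$\frac c\mu\left(\frac{B_*}{\sqrt T}+\frac{B\sqrt{\min\{T,\log\ell\}}}{T\log^7T}\right)\le\mathrm{Err}_{\rm avg}(T)\le\frac C\mu\left(\frac{B_*}{\sqrt T}+\frac{B\sqrt{\min\{T,\log\ell\}}}{T}\right).$$

*Proof sketch.* Write $\Phi_a$ as a common function plus $n$ increments, one for each node on the path to $a$. Each oracle adds up the increments of *all* nodes with random signs. By Theorem 2(3), the gradient of this exponentially long sum has norm only $O(Q)$.

Now average the oracles whose signs lean positive along the path to $a$. The increments off the path cancel, and those on it survive with a factor of about $\sqrt{\log\ell/n}$. Scaling up by the inverse of this factor recovers $\Phi_a$, up to a perturbation small enough to preserve strong convexity. Lemma 3 then applies with $\gamma\approx B\sqrt{\log\ell/n}/Q$. See Appendix C. ∎

**The conditions on $\kappa$ and $\ell$.** The conditions on $\kappa$ are necessary up to logarithms, because trusted gradients alone converge linearly once $T\gg\sqrt\kappa$.

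In Theorem 5, the pool must also grow with $T$. Suppose $B_*=0$ and the fields $g_\lambda$ are known. While two weight vectors consistent with the past answers disagree at some point, query that point. Each query lowers the dimension of the consistent set, so $\ell-1$ queries determine $\nabla f$. We do not claim that the exponent $7$ is sharp.

## 5 Concluding remarks

In the worst case, an additional biased model helps through cancellation. An accurate fixed average replaces $(B/B_*)^2$ trusted gradients by about $B/B_*$. Knowing only that each point has some accurate model leaves the count unchanged.

Our lower bounds concern the general oracle model (1) and use dimension exponential in $n$. The routing oracles may be discontinuous, and the averaging oracles are gradients of smooth functions that need not be convex. More structure can help. If each oracle is the gradient of its own strongly convex loss and (Route) holds with $B_*=0$, then $x^*$ is one of $\ell$ known minimizers. The rate of averaging for such convex oracles remains open. So do the rate of averaging for $T<\ell<T^7$ and the rate of routing with a bounded number of oracles.

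## A Proofs in Section 2

### Proof of Theorem 1

**1°. Reduction to the audited residuals.** Let $H=\sum\|e_t(w_t)\|^2$, summed over audited steps. Given the past, the sample in Step 1 has mean $\sum_\lambda w_{t,\lambda}g_\lambda(x_t)$ and variance at most $B^2+\sigma^2$. The correction, taken as zero if there is no audit, is independent of that sample. Its mean is $\nabla f(x_t)-\sum_\lambda w_{t,\lambda}g_\lambda(x_t)$. So $G_t$ is unbiased, and $V_t=\mathbb E\|G_t-\nabla f(x_t)\|^2$ satisfies
$$\sum_{t=1}^NV_t\le N(B^2+\sigma^2)+\mathbb EH/p^2.$$

For $\eta\le1/L$, the map $x\mapsto x-\eta\nabla f(x)$ is $(1-\eta\mu)$-Lipschitz and fixes $x^*\in X$. Hence
$$(\kappa+t)^2\,\mathbb E\|x_{t+1}-x^*\|^2\le(\kappa+t-1)^2\,\mathbb E\|x_t-x^*\|^2+V_t/\mu^2.$$
Summing over $t$ and using the choice of $N$ gives
$$\mathbb E\|x_{N+1}-x^*\|^2\le\frac{\kappa^2R_0^2}{N^2}+\frac{B^2+\sigma^2}{\mu^2N}+\frac{\mathbb EH}{\mu^2T^2}\le\frac{2B^2+\mathbb EH}{\mu^2T^2}. \tag{4}$$
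Since $\mathbb EH\le T(B^2+\sigma^2/K)\le2TB^2$, the first claim follows.

**2°. Self-bounding the residuals.** Let $H^*=\sum\|e_t(w^*)\|^2$ and $D=\max_{t,\lambda}\|e_{t,\lambda}\|$, again over audited steps, with $D=0$ if there are none. By Cauchy–Schwarz and (2),
$$H-\sqrt{HH^*}\le\sum_t\langle z_t,w_t-w^*\rangle\le2D\sqrt{(4+\log\ell)H}.$$
Thus $H\le2H^*+8(4+\log\ell)D^2$.

By the choice of $K$, we have $\mathbb EH^*\le T(B_*^2+\sigma^2/K)\le TB_*^2+B^2$. Bounding the largest squared sampling error by the sum of all of them gives $\mathbb ED^2\le2B^2+2T\ell\sigma^2/K\le4B^2$. Substituting into (4) proves the second claim. ∎

## B Proofs in Section 3

### B.1 Proof of Theorem 2

In steps 1°–5°, fix $y\in Y$ and evaluate all functions at $y$ unless stated otherwise. Put $\tau=\delta/(20m)$. A piece $P$ is *tight for $a$* if it applies to $a$ and $P\ge\phi_a-\tau$. It is *tight* if it is tight for some leaf. Let $h$ be a leaf reached from the root by always moving to a child of largest mass.

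**1°. Two lower bounds on $\phi_a$.** Let $v$ be the sibling of $a_j$. The piece $(a_{j-1},v)$ applies to $a$ and has value
$$4y_v-y_{a_{j-1}}-\delta j=3y_v-y_{a_j}-\delta j.$$
Using the constant $-1$ in (3) for $j=0$, we obtain
$$\phi_a\ge-y_{a_j}-\delta j\qquad(0\le j\le n). \tag{5}$$

Say that $a$ *leaves $h$ at step $j$* if $a_{j-1}=h_{j-1}$ and $a_j\ne h_j$. Then $v=h_j$ carries at least half of its parent's mass, so
$$\phi_a\ge y_{h_{j-1}}-\delta j. \tag{6}$$
In particular, for every leaf $a$ and every $j$,
$$\phi_a<-\delta j\quad\Longrightarrow\quad a_j=h_j. \tag{7}$$

If $(u,v)$ is tight, then (5) with $j=|u|$ gives $5y_v\ge\delta-\tau$. Hence
$$y_v\ge\delta/10=2m\tau. \tag{8}$$
Call a tight piece *light* if $10y_v\le y_u$, and *heavy* otherwise.

**2°. One node accounts for all light pieces.** By (8), a light piece has value at most $-\delta|v|-\delta/2$. If it is tight for $a$, then (7) gives $a_{|v|}=h_{|v|}$. Therefore $u\preceq h$ and $v\not\preceq h$.

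Let $j^*$ be the largest value of $|v|$ among light pieces, attained by a piece $P^*$ that is tight for $a^*$. (If there are no light pieces, set $j^*=0$ and skip this step.) Every light piece applies to every leaf extending $h_{j^*}$, including $a^*$. So if a light piece $P$ is tight for $a$, then
$$\phi_a\le P+\tau\le\phi_{a^*}+\tau\le P^*+2\tau<-\delta j^*.$$
By (7), $a$ extends $h_{j^*}$.

**3°. Heavy pieces lie on few paths.** A heavy piece has *type* $(s,\theta)$ if its scale is $s$ and $\theta\le y_v<2\theta$, where $\theta=2^i\delta/10$ for an integer $i$. By (8) and $y_v\le1$, we have $0\le i\le m+7$.

Fix a type, and let $(u,v)$ be of this type and tight for $a$. Since $y_u\ge\theta\ge\tau$,
$$\phi_a\le10\theta-\delta|v|. \tag{9}$$

We claim that $h$ has a first node $h_r$ of mass below $20\theta$, and that $h_r\preceq u$. If $u\preceq h$, this holds because $y_u<10y_v<20\theta$. Otherwise $a$ leaves $h$ at a step $j\le|u|$, and the claim follows because (6) and (9) give
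$$y_{h_{j-1}}\le10\theta. \tag{10}$$
Now (5) with $j=r$, together with (9), gives
$$0\le\delta(|v|-r)\le30\theta. \tag{11}$$

All endpoints $v$ of this type extend $h_r$ and have mass at least $\theta$. Fewer than $20$ of them can be pairwise incomparable. Hence they lie on fewer than $20$ root-to-leaf paths.

**4°. Each path carries few heavy pieces.** Fix a leaf $b$. Let $j_1<\dots<j_q$ be the lengths of the endpoints $v\preceq b$ of type $(s,\theta)$. The function $U(j)=\delta j-y_{b_j}$ is increasing. By (11) and $\theta\le y_v<2\theta$,
$$U(j_q)-U(j_1)\le31\theta.$$

Suppose $q\ge4$, which forces $s<m$. For $3\le i\le q-1$, let $(u,v)$ be the piece with $|v|=j_i$, tight for some $a$. The interval $[|u|,|v|]$ is one half of a dyadic interval $[j',j'']$ of length $2^{s+1}$. Let $I_i$ be the other half, and let $U(I_i)$ be the increase of $U$ across it.

The pair $(u',v')=(b_{j'},b_{j''})$ is a piece of scale $s+1$. It applies to $a$, because $u'\preceq u$ and $v\preceq v'$. Tightness therefore gives
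$$\tau\ge P_{u',v'}-P_{u,v}\ge\frac{y_v}m-5(y_v-y_{v'})-(y_{u'}-y_u)-\delta(|v'|-|v|)\ge\frac\theta m-5U(I_i).$$
Since $\tau\le\theta/(2m)$, we get $U(I_i)\ge\theta/(10m)$.

The $I_i$ are distinct dyadic intervals of equal length inside $[j_1,j_q]$. Hence $q-3\le310m$, and $q\le313m$ in all cases.

**5°. The set of relevant nodes.** Let $S_y$ consist of $\emptyset$, the node $h_{j^*}$, and both nodes of every heavy piece. A piece is determined by its scale and its endpoint $v$, so
$$|S_y|\le2+2\cdot19\cdot313\,m(m+1)(m+8)\le Q.$$

Suppose $a$ and $a'$ have the same prefixes in $S_y$. Then every piece tight for $a$ applies to $a'$. For heavy pieces this holds by definition, and for light pieces it holds by step 2°.

Every piece is $6$-Lipschitz. So if $\|y'-y\|\le\tau/12$, any piece attaining $\phi_a(y')$ is tight for $a$ at $y$. This gives $\phi_a(y')\le\phi_{a'}(y')$, and by symmetry
$$\phi_a(y')=\phi_{a'}(y')\qquad\text{whenever }\|y'-y\|\le\tau/12. \tag{12}$$

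Next, let $(u,v)$ be a heavy piece whose endpoint $v$ leaves $h$ at step $j$. Then $y_v\ge y_{h_{j-1}}/10$. This follows from (10) if $j\le|u|$, and from $y_{h_{j-1}}\le y_u<10y_v$ otherwise. The branch leaving $h$ at step $j$ has mass at most $y_{h_{j-1}}/2$. It therefore contains at most five prefixes of nodes of $S_y$ at each level.

The $i$-bit extensions of any node either lie in one such branch, or lie in $i$ branches apart from one node of $h$. So $S_y$ satisfies the count in property 4.

**6°. Smoothing.** The function $\Phi_a$ is the Moreau envelope of a $\delta$-strongly convex function. It is therefore $M$-smooth and strongly convex with modulus $\delta M/(\delta+M)\ge1/(32n)$. Its gradient is $M(x-y^a(x))$, where $y^a(x)$ attains the minimum in (3).

Let $y^\circ(x)$ attain that minimum when $\phi_a$ is replaced by zero. Adding the strong convexity inequalities of the two problems gives
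$$M\|y^a-y^\circ\|^2\le\phi_a(y^\circ)-\phi_a(y^a)\le6\|y^a-y^\circ\|.$$
Thus $\|y^a-y^\circ\|\le6/M\le\tau/12$, which proves property 1.

Set $S(x)=S_{y^\circ(x)}$. If $a$ and $a'$ have the same prefixes in $S(x)$, then by (12) their two problems in (3) agree on a ball containing both solutions. Hence $y^a(x)=y^{a'}(x)$. Together with step 5°, this proves properties 3 and 4.

**7°. The minimizers.** The point $x_a^*$ minimizes $\phi_a+\frac\delta2\|\cdot\|^2$ over $Y$. Each level has total mass one, so $\|x_a^*\|^2\le n+1$.

At the indicator of the path to $a$, this objective equals $-1+\delta(n+1)/2\le-15/16$. So by (5) with $j=n$, the point $x_a^*$ gives the leaf $a$ mass at least $7/8$. Its coordinates are then at least $7/8$ on the path to $a$ and at most $1/8$ elsewhere. If $a_{n/2}\ne a'_{n/2}$, at least $n$ coordinates of $x_a^*$ and $x_{a'}^*$ differ by $3/4$ or more. This proves property 2. ∎

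### B.2 Proof of Lemma 3

The rescaling multiplies curvature by $64n\mu$ and minimizers by $\alpha$. Since $128nM\le\kappa$ and $2\alpha\sqrt n\le B/\mu$, the first assertion holds.

Minimizers with different values of $a_{n/2}$ are at least $r=\alpha\sqrt n/2$ apart. So an output with error below $r/2$ identifies $a_{n/2}$. Draw $a$ uniformly at random. We show that $a_{n/2}$ is identified with probability at most $1/2$. The mean squared error is then at least $r^2/8$, which gives the claim. Calls to the pool carry no information about $a$.

**Case (a).** Maintain a revealed prefix $u$ of $a$, initially empty. At a trusted query $x$, reveal further bits until $u\notin\bar S(x)$ or $u=a$. By Theorem 2(3), the revealed prefix determines the answer. The unrevealed bits remain uniform.

By Theorem 2(4), each query reveals at most $\sum_{i\ge0}5(i+1)2^{-i}=20$ bits in conditional expectation. The final prefix therefore has expected length at most $20T$, and it reaches length $n/4$ with probability at most $1/4$. Otherwise, any guess of $a_{n/2}$ succeeds with probability at most $2^{-n/4}\le1/4$.

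**Case (b).** The algorithm makes more than $4T$ trusted queries with probability at most $1/4$. For a fixed random seed, the remaining runs produce at most $A^{4T}\le2^{n/2}/4$ different outputs. These identify at most a quarter of the values of $a_{n/2}$. ∎

## C Proofs in Section 4

### Proof of Theorem 5

The upper bound is the smaller of the two bounds in Theorem 1. For the lower bound, it suffices to prove each term separately.

For the first term, assume $B_*>0$. Apply Lemma 3(a) with $\gamma=B_*/12$ and $320T\le n<640T$, letting every oracle return $\nabla f_b$ for one fixed leaf $b$.

We prove the second term with an exact average, so that it holds for every $B_*$.

**1°. Signed combinations of hard functions.** For a signed measure $\omega$ on the leaves, let $\omega(u)$ be the total mass of the leaves extending $u$. Put $|\omega|=\max_u|\omega(u)|$ and $\Phi_\omega=\sum_b\omega(b)\Phi_b$.

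Given a set of nodes $S\ni\emptyset$, group the leaves into cells by their longest prefix in $S$. The cell of $u$ has mass $\omega(u)-\sum\omega(u')$, where the sum is over those $u'\in S$ whose longest proper prefix in $S$ is $u$. So the absolute masses of the cells add up to at most $2|S||\omega|$.

By Theorem 2(3), $\nabla\Phi_b(x)$ is constant on the cells of $S(x)$. Hence $\nabla\Phi_\omega(x)$ is determined by the numbers $\omega(u)$ for $u\in S(x)$. Moreover, if $\omega(\emptyset)=0$, then
$$\|\nabla\Phi_\omega(x)\|\le24Q|\omega|,\qquad\|\nabla\Phi_\omega(x)-\nabla\Phi_\omega(x')\|\le4QM|\omega|\,\|x-x'\|. \tag{13}$$
For the first bound, subtract one fixed $\nabla\Phi_{b_0}(x)$ from every term and use Theorem 2(1). For the second, use the cells of $S(x)\cup S(x')$.

**2°. Increments.** Let $\pi_v$ be the law of the leaf formed by appending $\min\{m,n-|v|\}$ uniform bits to $v$, followed by zeros. For $v\ne\emptyset$ with parent $v^-$, put $\chi_v=\pi_v-\pi_{v^-}$. For a leaf $a$, the measure $\pi_a$ is the point mass at $a$, and
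$$\pi_a=\pi_\emptyset+\sum_{j=1}^n\chi_{a_j}.$$

Every $\chi_v(u)$ is a multiple of $1/n$, and it vanishes unless $v^-$ is a proper prefix of $u$. The two children of $u_j$ contribute at most $2\pi_{u_j}(u)+\pi_{u_{j+1}}(u)$ in absolute value. Since $\pi_{u_j}(u)\le2^{-\min\{|u|-j,\,m\}}$, we have $\sum_j\pi_{u_j}(u)\le3$. Therefore
$$\sum_{v\ne\emptyset}|\chi_v(u)|\le9\qquad\text{for every }u. \tag{14}$$

**3°. Choosing signs.** Set $\eta=1/(10^4QMn^{3/2})$ and $J=\lceil8n/\eta^2\rceil=O(n^6m^8)$. Let $k\le n$ be a power of two with $2^{k+1}J\le\ell$. Split the levels $1,\dots,n$ into $k$ groups of equal size.

Draw independent uniform signs $\varepsilon_{\lambda,v}$ for all $\lambda\ge1$ and $v\ne\emptyset$. Say that $\lambda$ *favors* $a$ if, in every group, the sum of $\varepsilon_{\lambda,a_j}$ over the levels $j$ of that group is nonnegative. This event has probability at least $2^{-k}$.

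By symmetry, conditionally on this event, $\varepsilon_{\lambda,v}$ has mean $\beta\mathbf 1\{v\preceq a\}$ for a number $\beta\le1$ that depends only on $n/k$. A sum $Z$ of $n/k$ uniform signs has $\mathbb E|Z|\ge\sqrt{n/(3k)}$, by Hölder's inequality and $\mathbb EZ^4\le3(n/k)^2$. Also $\mathbb E[Z\mid Z\ge0]\ge\mathbb E|Z|/2$. Hence
$$\beta\ge\tfrac14\sqrt{k/n}.$$

Let $\Lambda_a$ consist of the first $J$ indices that favor $a$. Their sign vectors are independent draws from the conditional law. By Hoeffding's inequality, the bounds
$$\Big|\frac1J\sum_{\lambda\in\Lambda_a}\varepsilon_{\lambda,v}-\beta\mathbf 1\{v\preceq a\}\Big|\le\eta\qquad\text{for all }a\text{ and all }v\neq\emptyset \tag{15}$$
fail with probability at most $2^{2n+2}e^{-4n}<1/2$. By Chernoff's inequality, some $\Lambda_a$ contains an index above $\ell$ with probability at most $2^ne^{-J/4}<1/2$. Fix signs for which neither failure occurs.

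**4°. The instances.** Define
$$\omega_\lambda=\pi_\emptyset+\frac1\beta\sum_{v\ne\emptyset}\varepsilon_{\lambda,v}\chi_v,\qquad\omega^a=\frac1J\sum_{\lambda\in\Lambda_a}\omega_\lambda,\qquad\Psi_a=\Phi_{\omega^a}.$$
All these measures have total mass one. By (14) and (15),
$$|\omega^a-\pi_a|\le\frac{9\eta}\beta\le\frac1{256QMn}.$$
By (13), the gradient of $\Psi_a-\Phi_a$ is $\frac1{64n}$-Lipschitz and has norm at most $\frac6{64nM}$. So $\Psi_a$ is $\frac1{64n}$-strongly convex and $2M$-smooth, and its minimizer is within $6/M$ of $x_a^*$.

Take $\gamma=\beta B/(432Q)$ in Lemma 3, and let $g_\lambda(x)=\gamma\nabla\Phi_{\omega_\lambda}(x/\alpha)$ for $\lambda\le\ell$. This pool does not depend on $a$. By (14), $|\omega_\lambda-\omega^a|\le18/\beta$, so (13) gives $\|g_\lambda-\nabla f_a\|\le B$. The uniform average of the oracles in $\Lambda_a$ equals $\nabla f_a$ exactly.

**5°. Counting answers.** The number $\beta Jn(\omega^a(u)-\pi_\emptyset(u))$ is an integer of absolute value at most $9Jn$. By step 1°, the gradients $\nabla\Psi_a$ therefore take at most $A=(19Jn)^Q$ values at any point, and $\log_2A=O(m^4)$.

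Let $n$ be the least power of two with $n\ge8T\log_2A+4$. Then $n\ge T$, $n=O(T\log^4T)$ and $m=O(\log T)$. The assumption on $\kappa$ gives $\kappa\ge2^{22}mn^2$.

Also $J=O(T^{13/2})$, so the assumption on $\ell$ gives $\ell/(2J)\ge\ell^{1/14}\ge2$. We may therefore take $k$ to be the largest power of two not exceeding $\min\{n,\frac1{14}\log_2\ell\}$. Lemma 3(b) now yields
$$\mathrm{Err}_{\rm avg}(T)\ge\frac\gamma{400\mu\sqrt n}\ge\frac{cB\sqrt k}{\mu nQ}\ge\frac{cB\sqrt{\min\{T,\log\ell\}}}{\mu T\log^7T}.\qquad∎$$
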